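\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mesh}{\mathcal T}
\newcommand{\edge}{\mathcal E}
\newcommand{\poly}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\bX}{\mathbb X}
\newcommand{\IR}{\mathbb R}
\newcommand{\Div}{\nabla\!\cdot\!}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\overline V^{\mathrm c}}
\newcommand{\tang}{\boldsymbol t}
\newcommand{\lla}{\langle\!\langle}
\newcommand{\rra}{\rangle\!\rangle}
\newcommand{\nn}{\vert\!\vert\!\vert}

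\begin{document}

\title[Multigrid for stress and vorticity HDG]{Sharp smoothing bounds for homogeneous multigrid applied to stress and vorticity HDG on red-refined tetrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu, Wang, Kanschat, and Rupp proved uniform convergence of a multigrid method for hybrid discontinuous Galerkin (HDG) discretizations of the Stokes equation in gradient formulation. We show that this result does not extend to the stress and vorticity formulations with bounded stabilization. We consider equal-order methods of any degree $k\ge1$ on red-refined tetrahedral meshes, with a fixed augmented Lagrangian time step and stabilization $0<\tau\lesssim h^{-1}$. For every $L^2$-stable injection operator, a V-cycle with point or face smoothing needs at least $c/(\tau h)$ smoothing steps to halve the error. Under elliptic regularity, and if the injection reproduces linear finite elements, $C/(\tau h)$ steps suffice. A stabilization large enough for uniform convergence limits the $L^2$ error of the stress (or vorticity) and pressure pair to order $k$. If the injection keeps the values on coarse faces and $\tau h\to0$, then the cycle with a fixed number of damped additive patch smoothing steps diverges.
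\\[1ex]\noindent\textsc{Keywords.} Augmented Lagrangian approach, hybrid discontinuous Galerkin, lower bound, multigrid method, Stokes equation.
\end{abstract}

\maketitle

\section{Introduction}

Equal-order hybrid discontinuous Galerkin (HDG) methods for the Stokes equation come in three versions. Their auxiliary unknown is the vorticity \cite{CG09}, the velocity gradient \cite{NPC10}, or the symmetric stress \cite{CNP10}. For polynomials of degree $k$, all unknowns of the gradient version converge with order $k+1$ \cite{CGNPS11}. For the vorticity version, Cockburn and Cui \cite{CC12} proved order $k+1/2$ for vorticity and pressure. Cockburn, Nguyen, and Peraire \cite{CNP10} compared the three versions and observed order $k+1$ for all of them. They found that the condensed matrices have the same size and sparsity and similar condition numbers, and concluded that the computational complexity is the same.

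Multigrid methods for HDG either pass to a conforming coarse space \cite{CDGT14} or are `homogeneous', which means that they use the HDG scheme on every level \cite{LRK22a,LRK22b}. Lu, Wang, Kanschat, and Rupp \cite{LWKR23} combined the second approach with an augmented Lagrangian iteration for the Stokes equation. They treat the single face hybridizable (SFH), hybrid Raviart--Thomas (RT-H), and hybrid Brezzi--Douglas--Marini (BDM-H) methods in gradient formulation. Under elliptic regularity, their V-cycle converges uniformly with a number of Jacobi or Gauss--Seidel steps that does not depend on the mesh. That number depends on the time step. Fu and Kuang \cite{FK23} address this for a divergence-conforming scheme, again in gradient formulation, using the patch smoothers and local harmonic extensions of Sch\"oberl \cite{Sch99}. We know of no corresponding analysis for the other two formulations.

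The work closest to ours is that of Gong, Wu, and Xu \cite{GWX19} on hybridized mixed methods with symmetric stresses. They point out that singular vertices and singular edges give the condensed matrix a kernel, and they prove uniform convergence of multilevel solvers on planar meshes without nearly singular vertices. Singular edges of uniform tetrahedral grids are also familiar from divergence-free finite elements \cite{Zha11}. Failures of multigrid have recently been proved for other discretizations, namely cell-centred schemes \cite{Won26} and some low-order conforming stress spaces \cite{DK26}.

In this paper, we determine how far the theorem of \cite{LWKR23} extends within the family $L=\nabla u+\theta(\nabla u)^{\mathsf T}$, $-1\le\theta\le1$. The values $\theta=0,1,-1$ give the gradient, stress, and vorticity formulations. We fix a degree $k\ge1$ and a time step, take any shape-regular hierarchy of red-refined tetrahedral meshes, and use a stabilization $\tau\lesssim h^{-1}$. For point or face smoothers, the number of smoothing steps with which the V-cycle halves the error is
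\begin{equation}\label{EQ:law}
 m\simeq\frac1{1-|\theta|+\tau h}.
\end{equation}
The lower bound holds for every $L^2$-stable injection operator, needs no regularity, and also applies to the W-cycle (Theorem~\ref{TH:lower}). The upper bound needs elliptic regularity, both assumptions of \cite{LWKR23} on the injection, and that $\tau h$ does not grow under refinement (Theorem~\ref{TH:upper}). For $\theta=\pm1$ and fixed $\tau>0$, halving the error with $N$ unknowns therefore costs at least $cN^{4/3}$ operations, as opposed to $\mathcal O(N)$ for $\theta=0$.

We also examine the two obvious remedies for $\theta=\pm1$. Raising $\tau$ to $h^{-1}$ restores uniform convergence by \eqref{EQ:law}, but the error in $(L,p)$ is then no better than order $k$ for every smooth solution with $|L|_{k,\Omega}\ne0$ (Corollary~\ref{COR:tradeoff}). Damped additive patch smoothers make the V-cycle diverge for fixed $m$ as $\tau h\to0$, whenever the injection keeps the values on the coarse faces (Theorem~\ref{TH:diverge}). The injection analyzed in \cite{LWKR23} is of this kind.

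The cause is a local one. Each time a tetrahedron is refined, the four faces around its new interior edge support a skeleton function that only the stabilization detects. These functions make up a fixed fraction of the space, and the gradient formulation has none of them.

The text is organized as follows. Section~\ref{SEC:method} introduces the discretizations, and Section~\ref{SEC:local} studies their local solvers. The spurious modes are constructed in Section~\ref{SEC:modes}. Section~\ref{SEC:error} contains two error estimates, and Section~\ref{SEC:injection} deals with injection operators. We state the main results in Section~\ref{SEC:main}, prove them in Section~\ref{SEC:analysis}, and end with brief conclusions.

\section{Description of the methods}\label{SEC:method}

Let $\Omega\subset\IR^3$ be a bounded Lipschitz polyhedron and $\theta\in[-1,1]$. For a matrix $H$, set $\cC H=H+\theta H^{\mathsf T}$. We write the Stokes equation as
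\begin{subequations}\label{EQ:stokes}\begin{align}
 L-\cC\nabla u&=0&&\text{in }\Omega,\\
 -\Div L+\nabla p&=f&&\text{in }\Omega,\\
 \Div u&=0&&\text{in }\Omega,\\
 u&=0&&\text{on }\partial\Omega,
\end{align}\end{subequations}
where the divergence acts on rows. Since $\Div(\nabla u)^{\mathsf T}=\nabla\Div u=0$, the pair $(u,p)$ does not depend on $\theta$.

\subsection{Preliminaries and notation}

Let $\mesh_0$ be any conforming tetrahedral mesh of $\Omega$. The mesh $\mesh_\ell$ arises from $\mesh_{\ell-1}$ by red refinement: the four corners of each cell are cut off at the edge midpoints, and the remaining octahedron is split into four cells around one of its diagonals. Any choice of diagonals that keeps the family shape regular is allowed, for instance that of \cite{Bey95}. All cells of $\mesh_\ell$ then have diameter comparable to $h_\ell=2^{-\ell}h_0$.

Fix $k\ge1$. The spaces $W_\ell$, $V_\ell$, and $Q_\ell$ consist of the matrix-, vector-, and scalar-valued functions that are polynomials of degree at most $k$ on each cell. The space $M_\ell$ consists of the functions on the skeleton that belong to $[\poly_k(F)]^3$ on each face $F$ and vanish on $\partial\Omega$. We denote by $\lin_\ell\subset[H^1_0(\Omega)]^3$ the conforming linear finite elements, and by $\gamma_\ell$ the trace on the skeleton. As in \cite{LWKR23}, $(\cdot,\cdot)$ and $\|\cdot\|_0$ refer to $L^2(\Omega)$, and
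\[
 \lla\lambda,\mu\rra_\ell=\sum_{T\in\mesh_\ell}\int_{\partial T}\lambda\cdot\mu,\qquad
 \langle\lambda,\mu\rangle_\ell=\sum_{T\in\mesh_\ell}\frac{|T|}{|\partial T|}\int_{\partial T}\lambda\cdot\mu .
\]
The induced norms satisfy $\|\lambda\|_\ell^2\simeq h_\ell\nn\lambda\nn_\ell^2$. A subscript $T$, $\partial T$, or $F$ indicates the unweighted $L^2$ product or norm on that set. The outer unit normal is $\nu$, and gradients of discrete functions are taken cellwise.

The discrete gradient $G_\ell(v,\mu)\in W_\ell$ of $(v,\mu)\in V_\ell\times M_\ell$ is defined by
\begin{equation}\label{EQ:grad}
\begin{aligned}
 (G_\ell(v,\mu),H)_T&=-(v,\Div H)_T+\lla\mu,H\nu\rra_{\partial T}\\
 &=(\nabla v,H)_T+\lla\mu-v,H\nu\rra_{\partial T}
\end{aligned}
\end{equation}
for all $H\in W_\ell$ and $T\in\mesh_\ell$. The discrete trace inequality gives
\begin{equation}\label{EQ:grad_diff}
 \|G_\ell(v,\mu)-\nabla v\|_0\lesssim h_\ell^{-1/2}\nn v-\mu\nn_\ell .
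\end{equation}

\subsection{Augmented Lagrangian approach}

Each cell $T$ has an arbitrary marked face $F_T^\star$. The stabilization is
\begin{equation}\label{EQ:stab}
 S=\begin{cases}\tau_\ell^\star&\text{on }F_T^\star,\\ \tau_\ell&\text{on }\partial T\setminus F_T^\star,\end{cases}
 \qquad \tau_\ell^\star>0,\quad 0\le\tau_\ell\le\tau_\ell^\star,\quad \tau_\ell h_\ell\lesssim1 .
\end{equation}
The usual HDG method has $\tau_\ell=\tau_\ell^\star$, and the SFH method has $\tau_\ell=0$.

Fix $\dt>0$. Given $p_\ell^{n-1}\in Q_\ell$, one step of the iteration determines $(L_\ell^n,u_\ell^n,p_\ell^n,\lambda_\ell^n)\in W_\ell\times V_\ell\times Q_\ell\times M_\ell$ from
\begin{subequations}\label{EQ:scheme}\begin{gather}
 L_\ell^n=\cC G_\ell(u_\ell^n,\lambda_\ell^n),\label{EQ:scheme_a}\\
 (L_\ell^n-p_\ell^n\Id,G_\ell(v,\mu))+\lla S(u_\ell^n-\lambda_\ell^n),v-\mu\rra_\ell=(f,v),\label{EQ:scheme_b}\\
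 p_\ell^n=p_\ell^{n-1}-\dt\tr G_\ell(u_\ell^n,\lambda_\ell^n),
\end{gather}\end{subequations}
for all $(v,\mu)\in V_\ell\times M_\ell$. By \eqref{EQ:grad}, the choice $\mu=0$ in \eqref{EQ:scheme_b} is the cellwise momentum balance, and $v=0$ is the continuity of the numerical flux. Thus \eqref{EQ:scheme} is the scheme of \cite{NPC10,LWKR23} if $\theta=0$. For $\theta=1$ the unknown $L_\ell^n$ is symmetric, and for $\theta=-1$ it is skew-symmetric and represents the vorticity.

\subsection{Local solvers}

Let $\cD H=\cC H+\dt(\tr H)\Id$. Eliminating $L_\ell^n$ and $p_\ell^n$ leaves a system with the symmetric, positive semidefinite form
\[
 b_\ell((u,\lambda),(v,\mu))=(\cD G_\ell(u,\lambda),G_\ell(v,\mu))+\lla S(u-\lambda),v-\mu\rra_\ell .
\]
The local solver $u_\ell\lambda\in V_\ell$ is defined by $b_\ell((u_\ell\lambda,\lambda),(v,0))=0$ for all $v\in V_\ell$. It is well defined by Lemma~\ref{LEM:local} below, and it minimizes the energy on each cell for given $\lambda$. The condensed form is
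\begin{equation}\label{EQ:condensed}
 a_\ell(\lambda,\mu)=b_\ell((u_\ell\lambda,\lambda),(v,\mu)),\qquad
 a_\ell(\lambda,\lambda)=\min_{v\in V_\ell}b_\ell((v,\lambda),(v,\lambda)),
\end{equation}
where $v\in V_\ell$ is arbitrary in the first formula. We set $\|\lambda\|_{a_\ell}^2=a_\ell(\lambda,\lambda)$ and $\langle A_\ell\lambda,\mu\rangle_\ell=a_\ell(\lambda,\mu)$. Each step \eqref{EQ:scheme} requires one solve with $A_\ell$.

\subsection{General remarks}

All our estimates are governed by the number
\begin{equation}\label{EQ:eps}
 \eps_\ell=1-|\theta|+\tau_\ell h_\ell\lesssim1 .
\end{equation}
The constants $c$, $C$ and those hidden in $\lesssim$ and $\simeq$ may depend on $k$, $\dt$, $\mesh_0$, the shape regularity, and the constants in the assumptions of the statement at hand. They do not otherwise depend on $\ell$, $\theta$, $\tau_\ell$, $\tau_\ell^\star$, or the number of smoothing steps.

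To treat both signs of $\theta$ together, let
\[
 \bX=\begin{cases}\text{the symmetric matrices}&\text{if }\theta\ge0,\\
 \text{the skew-symmetric matrices}\oplus\IR\Id&\text{if }\theta<0,\end{cases}
\]
and let $H_\bX$ be the orthogonal projection of $H$ onto $\bX$. From
\[
 \cD H:H=(1+\theta)|\operatorname{sym}H|^2+(1-\theta)|\operatorname{skw}H|^2+\dt(\tr H)^2
\]
we read off that
\begin{align}
 \cD H:H&\gtrsim|H_\bX|^2+(1-|\theta|)|H|^2&&\text{for all }H,\label{EQ:D_lower}\\
 \cD H:H&=(1-|\theta|)|H|^2&&\text{if }H_\bX=0.\label{EQ:D_soft}
\end{align}

\section{Properties of the local solvers}\label{SEC:local}

We start with two polynomial extensions from a face. Let $\poly^\perp(T)$ be the $L^2(T)$-orthogonal complement of $[\poly_{k-1}(T)]^3$ in $[\poly_k(T)]^3$. The first lemma is standard, see \cite[Lem.\ A.1 and A.2]{CGS10}.

\begin{lemma}\label{LEM:top}
 Let $F$ be a face of $T\in\mesh_\ell$ and $\eta\in[\poly_k(F)]^3$. There is exactly one $v\in\poly^\perp(T)$ with $v=\eta$ on $F$. It satisfies $G_\ell(v,0)=0$ on $T$ and
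 \[
  \|v\|_{\partial T}+h_\ell^{-1/2}\|v\|_T\lesssim\|\eta\|_F .
 \]
\end{lemma}
\begin{proof}
 If $v\in\poly^\perp(T)$ vanishes on $F$, then $v=sw$ with a barycentric coordinate $s$ and $w\in[\poly_{k-1}(T)]^3$. Then $(sw,w)_T=0$, so $v=0$. Hence the trace is injective, and it is bijective because the dimensions agree. The bound follows by affine scaling, and $G_\ell(v,0)=0$ follows from \eqref{EQ:grad}.
\end{proof}

\begin{lemma}\label{LEM:cauchy}
 Let $F$ be a face of $T\in\mesh_\ell$, $\eta\in[\poly_k(F)]^3$, and $g\in[\poly_{k-1}(T)]^3$. There is an $H\in\poly_k(T;\bX)$ with $H\nu=\eta$ on $F$ and $\Div H=g$. If $g=0$, it can be chosen with $\|H\|_T\lesssim h_\ell^{1/2}\|\eta\|_F$.
\end{lemma}
\begin{proof}
 Take orthonormal coordinates with $F\subset\{x_3=0\}$ and $\nu=(0,0,1)^{\mathsf T}$. For a vector field $v$, set
 \[
  H=\begin{pmatrix}0&0&v_1\\0&0&v_2\\v_1&v_2&v_3\end{pmatrix}\text{ if }\theta\ge0,\qquad
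  H=\begin{pmatrix}v_3&0&v_1\\0&v_3&v_2\\-v_1&-v_2&v_3\end{pmatrix}\text{ if }\theta<0 .
 \]
 Then $H\nu=v$ and $\Div H=\partial_3v+\mathcal Nv$, where $\mathcal N$ is a combination of $\partial_1$ and $\partial_2$ with constant matrix coefficients. Write $g=\sum_{i<k}x_3^ig^{(i)}(x_1,x_2)$, and define $v=\sum_{i\le k}x_3^iv^{(i)}(x_1,x_2)$ by
 \[
  v^{(0)}=\eta,\qquad (i+1)v^{(i+1)}=g^{(i)}-\mathcal Nv^{(i)}\quad(0\le i<k).
 \]
 The degree of $v^{(i)}$ is at most $k-i$. In particular $\mathcal Nv^{(k)}=0$, so $\Div H=g$. If $g=0$, inverse inequalities give $|x_3^iv^{(i)}|\lesssim h_\ell^{-1}\|\eta\|_F$ on $T$, which proves the bound.
\end{proof}

\begin{lemma}\label{LEM:local}
 The local solver is well defined, and all $\lambda\in M_\ell$ satisfy
 \begin{equation}\label{EQ:a_upper}
  a_\ell(\lambda,\lambda)\le(\cD G_\ell(0,\lambda),G_\ell(0,\lambda))+C\tau_\ell\nn\lambda\nn_\ell^2\lesssim h_\ell^{-2}\|\lambda\|_\ell^2 .
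 \end{equation}
 For $T\in\mesh_\ell$ and $H\in\poly_k(T;\bX)$ with $\Div H=0$, we have
 \begin{equation}\label{EQ:a_test}
  |\lla\lambda,H\nu\rra_{\partial T}|\lesssim\|\lambda\|_{a_\ell}\|H\|_T .
 \end{equation}
 If $\lambda$ is supported on a single face, then
 \begin{equation}\label{EQ:a_face}
  a_\ell(\lambda,\lambda)\simeq h_\ell^{-2}\|\lambda\|_\ell^2 .
 \end{equation}
\end{lemma}
\begin{proof}
 Suppose $b_\ell((v,0),(v,0))=0$. Then $v=0$ on $F_T^\star$. By \eqref{EQ:D_lower} and \eqref{EQ:grad}, we also have $(v,\Div H)_T=0$ for all $H\in\poly_k(T;\bX)$. Lemma~\ref{LEM:cauchy} gives $v|_T\in\poly^\perp(T)$, and Lemma~\ref{LEM:top} gives $v=0$. So the local problem is uniquely solvable.

 For \eqref{EQ:a_upper}, insert into \eqref{EQ:condensed} the function with $v|_T\in\poly^\perp(T)$ and $v=\lambda$ on $F_T^\star$. Then use Lemma~\ref{LEM:top}, \eqref{EQ:grad_diff}, and $\tau_\ell h_\ell\lesssim1$. In \eqref{EQ:a_test}, the left-hand side equals $|(G_\ell(u_\ell\lambda,\lambda),H)_T|$, so \eqref{EQ:D_lower} applies. Finally, let $\lambda$ be supported on $F$. Using the field of Lemma~\ref{LEM:cauchy} with $\eta=\lambda$ and $g=0$ in \eqref{EQ:a_test}, we get $\|\lambda\|_F\lesssim h_\ell^{1/2}\|\lambda\|_{a_\ell}$. Together with \eqref{EQ:a_upper}, this is \eqref{EQ:a_face}.
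\end{proof}

\begin{remark}\label{REM:bdm}
 If $\tau_\ell=0$, Lemma~\ref{LEM:top} removes the stabilization from the minimum in \eqref{EQ:condensed}. Then $a_\ell$ is also the form of the BDM-H method, which has velocities of degree $k-1$ and $S=0$. For $\theta=0$ this is part of \cite[Thm.\ 3.3]{LWKR23}.
\end{remark}

The next lemma replaces \cite[Lem.\ 4.4]{LWKR23}.

\begin{lemma}\label{LEM:trace}
 All $\lambda\in M_\ell$ satisfy
 \[
  \eps_\ell\nn u_\ell\lambda-\lambda\nn_\ell^2\lesssim h_\ell\,a_\ell(\lambda,\lambda).
 \]
 If $\eps_\ell>0$, then $a_\ell$ is positive definite.
\end{lemma}
\begin{proof}
 Write $u=u_\ell\lambda$ and $G=G_\ell(u,\lambda)$. We have $\tau_\ell\nn u-\lambda\nn_\ell^2\le a_\ell(\lambda,\lambda)$ and $(1-|\theta|)\|G\|_0^2\lesssim a_\ell(\lambda,\lambda)$. It therefore suffices to show that
 \begin{equation}\label{EQ:trace_G}
  \|u-\lambda\|_{\partial T}\lesssim h_\ell^{1/2}\|G\|_T .
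 \end{equation}
 Choose $\tilde u\in u+\poly^\perp(T)$ with $\tilde u=\lambda$ on $F_T^\star$. This does not change $G$, so the minimality of $u$ gives
 \[
  \lla S(u-\lambda),u-\lambda\rra_{\partial T}\le\tau_\ell\|\tilde u-\lambda\|_{\partial T}^2 .
 \]
 If $\tau_\ell>0$, we conclude $\|u-\lambda\|_{\partial T}\le\|\tilde u-\lambda\|_{\partial T}$ from $S\ge\tau_\ell$. If $\tau_\ell=0$, then $u=\lambda$ on $F_T^\star$, so $u=\tilde u$.

 Let $F_1,F_2,F_3$ be the unmarked faces, and let $\nu_1^*,\nu_2^*,\nu_3^*$ be the basis dual to their outer normals. It is bounded by shape regularity. Take $v_i\in\poly^\perp(T)$ with $v_i=\lambda-\tilde u$ on $F_i$, and set $H=\sum_iv_i\otimes\nu_i^*$. Then $H\nu=\lambda-\tilde u$ on each $F_i$, and $(\nabla\tilde u,H)_T=0$. By \eqref{EQ:grad} and Lemma~\ref{LEM:top},
 \[
  \|\lambda-\tilde u\|_{\partial T}^2=(G,H)_T\lesssim h_\ell^{1/2}\|G\|_T\|\lambda-\tilde u\|_{\partial T},
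 \]
 which proves \eqref{EQ:trace_G}.

 If $\eps_\ell>0$ and $a_\ell(\lambda,\lambda)=0$, then $u=\lambda$ on all faces. Hence $u\in[H_0^1(\Omega)]^3$ and $G=\nabla u$. On that space, integration by parts and the inequality $\|\Div u\|_0\le\|\nabla u\|_0$ give
 \begin{equation}\label{EQ:coercive}
  (\cD\nabla u,\nabla u)=\|\nabla u\|_0^2+(\theta+\dt)\|\Div u\|_0^2\ge\min(1,\dt)\|\nabla u\|_0^2 .
 \end{equation}
 Thus $u=0$ and $\lambda=0$.
\end{proof}

\begin{lemma}\label{LEM:linear}
 For $w\in\lin_\ell$ and $\lambda\in M_\ell$, we have
 \[
  a_\ell(\lambda,\gamma_\ell w)=(\cD G_\ell(u_\ell\lambda,\lambda),\nabla w),\qquad
  a_\ell(\gamma_\ell w,\gamma_\ell w)=(\cD\nabla w,\nabla w).
 \]
\end{lemma}
\begin{proof}
 We have $G_\ell(w,\gamma_\ell w)=\nabla w$, so the first identity is \eqref{EQ:condensed} with $v=w$. Since $\cD\nabla w$ is cellwise constant, $b_\ell((w,\gamma_\ell w),(v,0))=0$ for all $v\in V_\ell$. Hence $u_\ell\gamma_\ell w=w$, and the second identity follows.
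\end{proof}

\section{Spurious modes on red-refined meshes}\label{SEC:modes}

Let $\ell\ge1$, and consider a cell of $\mesh_{\ell-1}$ with barycenter $\bar x$. The midpoints of two opposite edges are symmetric about $\bar x$. So the inner octahedron has vertices $\bar x\pm d_0$, $\bar x\pm d_1$, $\bar x\pm d_2$. Let $\edge=[\bar x-d_0,\bar x+d_0]$ be the diagonal used in the refinement, and let $\tang$ be its unit tangent.

The edge $\edge$ lies in four faces $F_1,\dots,F_4$ of $\mesh_\ell$. Their third vertices, which we call apexes, are $\bar x+d_1$, $\bar x+d_2$, $\bar x-d_1$, $\bar x-d_2$. Counting indices modulo four, let $T_i\in\mesh_\ell$ be the cell between $F_i$ and $F_{i+1}$, and let $\nu_i$ be the unit normal of $F_i$ that points into $T_i$. Reflection in $\bar x$ shows that $\nu_{i+2}=-\nu_i$. In other words, $\edge$ is a singular edge: its four faces lie in two planes.

We attach a unit vector $c_i$ to each face by
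\[
 (c_1,c_2,c_3,c_4)=(\nu_2,\nu_1,\nu_4,\nu_3)\ \text{ if }\theta\ge0,\qquad
 c_i=\tang\times\nu_i\ \text{ if }\theta<0 .
\]
For $H\in\bX$, the number $c_i\cdot H\nu_i$ does not depend on $i$. Indeed,
\begin{equation}\label{EQ:Lambda}
 c_i\cdot H\nu_i=\Lambda(H):=\begin{cases}\nu_1\cdot H\nu_2&\text{if }\theta\ge0,\\
 \tang\cdot\xi&\text{if }\theta<0\text{ and }Hv=\xi\times v+qv.\end{cases}
\end{equation}
The first case uses $H=H^{\mathsf T}$ and $\nu_{i+2}=-\nu_i$. The second uses $c_i\perp\nu_i$ and $(\tang\times\nu_i)\cdot(\xi\times\nu_i)=\tang\cdot\xi$.

Next, we need a polynomial on a face that represents the mean over $\edge$. Define $r\in\poly_k(0,1)$ by
\begin{equation}\label{EQ:r}
 2\int_0^1r(s)\varphi(s)(1-s)\,\mathrm ds=\varphi(0)\qquad\forall\varphi\in\poly_k(0,1).
\end{equation}
For example, $r(s)=3-6s$ if $k=1$. Let $s_i$ be the barycentric coordinate of the apex of $F_i$. For $\varphi\in\poly_k(F_i)$, the mean of $\varphi$ over the segment $\{s_i=s\}$ is a polynomial of degree at most $k$ in $s$. Fubini's theorem and \eqref{EQ:r} therefore give
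\begin{equation}\label{EQ:represent}
 \frac1{|F_i|}\int_{F_i}r(s_i)\varphi=\frac1{|\edge|}\int_\edge\varphi\qquad\forall\varphi\in\poly_k(F_i).
\end{equation}
The spurious mode of $\edge$ is the function $z_\edge\in M_\ell$ with
\begin{equation}\label{EQ:mode}
 z_\edge=|F_i|^{-1}r(s_i)c_i\ \text{ on }F_i\quad(i=1,\dots,4),\qquad z_\edge=0\ \text{ elsewhere.}
\end{equation}
Let $Z_\ell$ be the span of these modes. There is one for each cell of $\mesh_{\ell-1}$, and they live on different faces. Hence $\dim Z_\ell=\#\mesh_{\ell-1}$.

\begin{theorem}\label{TH:modes}
 For $\ell\ge1$ and $z\in Z_\ell$, we have
 \[
  a_\ell(z,z)\le C\eps_\ell h_\ell^{-2}\|z\|_\ell^2 .
 \]
 Thus $A_\ell$ has at least $\#\mesh_{\ell-1}$ eigenvalues in $[0,C\eps_\ell h_\ell^{-2}]$, counted with multiplicity.
\end{theorem}
\begin{proof}
 The outer normal of $T_i$ is $-\nu_i$ on $F_i$ and $\nu_{i+1}$ on $F_{i+1}$. For $H\in\poly_k(T_i;\bX)$, the identities \eqref{EQ:grad}, \eqref{EQ:Lambda}, and \eqref{EQ:represent} yield
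 \[
  (G_\ell(0,z_\edge),H)_{T_i}=-\frac1{|\edge|}\int_\edge\Lambda(H)+\frac1{|\edge|}\int_\edge\Lambda(H)=0 .
 \]
 On all other cells, $G_\ell(0,z_\edge)=0$. So $G_\ell(0,z)_\bX=0$ for every $z\in Z_\ell$. By \eqref{EQ:a_upper}, \eqref{EQ:D_soft}, and \eqref{EQ:grad_diff},
 \[
  a_\ell(z,z)\le(1-|\theta|)\|G_\ell(0,z)\|_0^2+C\tau_\ell\nn z\nn_\ell^2\lesssim\eps_\ell h_\ell^{-2}\|z\|_\ell^2 .
 \]
 The min--max principle gives the last claim.
\end{proof}

\begin{remark}
 By Theorem~\ref{TH:modes} and Lemma~\ref{LEM:trace}, $A_\ell$ with $\ell\ge1$ is singular if and only if $\eps_\ell=0$. In particular, the condensed SFH and BDM-H matrices are singular for $\theta=\pm1$ on every refined level. For $\theta=1$, this is the kernel at singular edges noted in \cite{GWX19}.
\end{remark}

From now on, we assume that $\eps_\ell>0$ on all levels.

\section{Error estimates}\label{SEC:error}

Let $\Pi_\ell$ be the $L^2$ projection onto $W_\ell$. For $\sigma\in[H^1(\Omega)]^{3\times3}$ and $(v,\mu)\in V_\ell\times M_\ell$, we have $\lla\sigma\nu,\mu\rra_\ell=0$. Cellwise integration by parts and \eqref{EQ:grad} with $H=\Pi_\ell\sigma$ then give
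\begin{equation}\label{EQ:green}
 -(\Div\sigma,v)=(\sigma,G_\ell(v,\mu))+\lla(\sigma-\Pi_\ell\sigma)\nu,\mu-v\rra_\ell .
\end{equation}
We use this identity together with the standard bound
\begin{equation}\label{EQ:proj}
 \nn(\sigma-\Pi_\ell\sigma)\nu\nn_\ell\lesssim h_\ell^{q-1/2}|\sigma|_{q,\Omega},\qquad q\in\{1,k+1\}.
\end{equation}

\subsection{The auxiliary problem}

For $g\in[L^2(\Omega)]^3$, let $\phi\in[H_0^1(\Omega)]^3$ solve
\begin{equation}\label{EQ:aux}
 -\Div\cD\nabla\phi=-\Delta\phi-(\theta+\dt)\nabla\Div\phi=g .
\end{equation}
This problem is well posed by \eqref{EQ:coercive}. By elliptic regularity we mean the assumption
\begin{equation}\label{EQ:reg}
 \|\phi\|_{2,\Omega}\lesssim\|g\|_0 .
\end{equation}
If $\theta+\dt>0$, this is the assumption of \cite[Sect.\ 5]{LWKR23} for the time step $\theta+\dt$. None of our lower bounds uses it.

\begin{theorem}\label{TH:duality}
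 Assume \eqref{EQ:reg}. Let $\ell\ge1$, $i\in\{\ell-1,\ell\}$, and $\lambda\in M_i$. Then
 \begin{equation}\label{EQ:poincare}
  \|\lambda\|_i\lesssim(1+h_i\eps_i^{-1/2})\|\lambda\|_{a_i}.
 \end{equation}
 If $a_i(\lambda,\gamma_iw)=0$ for all $w\in\lin_{\ell-1}$, then
 \begin{equation}\label{EQ:nitsche}
  \|\lambda\|_i\lesssim h_i\eps_i^{-1/2}\|\lambda\|_{a_i}.
 \end{equation}
\end{theorem}
\begin{proof}
 Set $v=u_i\lambda$ and $G=G_i(v,\lambda)$, and solve \eqref{EQ:aux} with $g=v$. We apply \eqref{EQ:green} to $\sigma=\cD\nabla\phi$. With \eqref{EQ:proj}, \eqref{EQ:reg}, and Lemma~\ref{LEM:trace}, this gives
 \[
  \|v\|_0^2\le(\cD G,\nabla\phi)+Ch_i\eps_i^{-1/2}\|\lambda\|_{a_i}\|v\|_0 .
 \]
 Since $\cD$ is bounded and positive semidefinite, $\|\cD G\|_0\lesssim\|\lambda\|_{a_i}$. So the first term is at most $C\|\lambda\|_{a_i}\|v\|_0$. In the orthogonal case, Lemma~\ref{LEM:linear} lets us subtract from $\phi$ its nodal interpolant in $\lin_{\ell-1}$. This gains a factor $h_i\lesssim h_i\eps_i^{-1/2}$. Both claims now follow from $\|\lambda\|_i\lesssim\|v\|_0+h_i^{1/2}\nn v-\lambda\nn_i$ and Lemma~\ref{LEM:trace}.
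\end{proof}

\begin{remark}
 If \eqref{EQ:reg} holds and $\tau_\ell=\tau>0$ is fixed, then \eqref{EQ:a_upper} and \eqref{EQ:poincare} show that $A_\ell$ has condition number $\mathcal O(h_\ell^{-2})$ for every $\theta$. This agrees with the observations of \cite{CNP10}. The condition number does not reveal the modes of Theorem~\ref{TH:modes}.
\end{remark}

\subsection{A lower bound for the discretization error}

It is known from computations that a stabilization of size $h^{-1}$ costs one order of accuracy, see for example \cite{NPC10}. We need a quantitative version of this effect.

\begin{theorem}\label{TH:accuracy}
 Let $(L,u,p)$ solve \eqref{EQ:stokes} with $L$ and $p$ in $H^{k+1}(\Omega)$. Let $(L_\ell^n,u_\ell^n,p_\ell^n,\lambda_\ell^n)$ satisfy \eqref{EQ:scheme_a} and \eqref{EQ:scheme_b}, as every iterate and every fixed point of \eqref{EQ:scheme} does. Then
 \[
  \tau_\ell h_\ell^{k+1}|L|_{k,\Omega}\lesssim\|L-L_\ell^n\|_0+\|p-p_\ell^n\|_0+h_\ell^{k+1}\big(|L|_{k+1,\Omega}+|p|_{k+1,\Omega}\big).
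 \]
\end{theorem}
\begin{proof}
 Call the right-hand side $\Xi$, and set $\rho=\nn u_\ell^n-\lambda_\ell^n\nn_\ell$. By \cite[Thm.\ 2.2]{KP03}, there is a $w\in V_\ell\cap[H_0^1(\Omega)]^3$ with
 \[
  \|\nabla(u_\ell^n-w)\|_0^2\lesssim h_\ell^{-1}\sum_F\|[u_\ell^n]\|_F^2\lesssim h_\ell^{-1}\rho^2 .
 \]
 Here $[\cdot]$ is the jump on interior faces and the trace on boundary faces. The pair $(v,\mu)=(u_\ell^n-w,\lambda_\ell^n-\gamma_\ell w)$ satisfies $v-\mu=u_\ell^n-\lambda_\ell^n$, so \eqref{EQ:grad_diff} gives $\|G_\ell(v,\mu)\|_0\lesssim h_\ell^{-1/2}\rho$.

 Let $\sigma=L-p\Id$ and $\sigma_\ell^n=L_\ell^n-p_\ell^n\Id$. Since $-\Div\sigma=f$, we can compare \eqref{EQ:scheme_b} with \eqref{EQ:green} and obtain
 \begin{align*}
  \tau_\ell\rho^2&\le\lla S(u_\ell^n-\lambda_\ell^n),v-\mu\rra_\ell\\
  &=(\sigma-\sigma_\ell^n,G_\ell(v,\mu))+\lla(\sigma-\Pi_\ell\sigma)\nu,\mu-v\rra_\ell\lesssim h_\ell^{-1/2}\rho\,\Xi .
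 \end{align*}
 Thus $\tau_\ell h_\ell^{1/2}\rho\lesssim\Xi$.

 The field $Y=\cC\nabla u_\ell^n$ has degree at most $k-1$ on each cell. An inverse inequality therefore gives
 \[
  |L|_{k,T}\le|L-\Pi_\ell L|_{k,T}+|\Pi_\ell(L-Y)|_{k,T}\lesssim h_\ell|L|_{k+1,T}+h_\ell^{-k}\|L-Y\|_T .
 \]
 Moreover, $\|L_\ell^n-Y\|_0\lesssim h_\ell^{-1/2}\rho$ by \eqref{EQ:scheme_a} and \eqref{EQ:grad_diff}. Summing over the cells, we get $h_\ell^k|L|_{k,\Omega}\lesssim\Xi+h_\ell^{-1/2}\rho$. Multiplication by $\tau_\ell h_\ell\lesssim1$ completes the proof.
\end{proof}

\section{Injection operators}\label{SEC:injection}

We consider three properties of a linear injection $I_\ell\colon M_{\ell-1}\to M_\ell$:
\begin{align}
 \|I_\ell\lambda\|_\ell&\lesssim\|\lambda\|_{\ell-1}&&\forall\lambda\in M_{\ell-1},\tag{IA1}\label{EQ:ia1}\\
 I_\ell\gamma_{\ell-1}w&=\gamma_\ell w&&\forall w\in\lin_{\ell-1},\tag{IA2}\label{EQ:ia2}\\
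 I_\ell\lambda&=\lambda\ \text{ on the faces of }\mesh_{\ell-1}&&\forall\lambda\in M_{\ell-1}.\tag{IA3}\label{EQ:ia3}
\end{align}
The first two are the assumptions of \cite{LWKR23}. The third holds for the local operators $I_\ell^1$, $I_\ell^2$, $I_\ell^3$ of \cite[Sect.\ 3.2]{LRK22b}, and for the discrete harmonic extension into the coarse cells. The operator $I_\ell^1$, which is the one analyzed in \cite{LWKR23}, does not involve the local solvers and has all three properties.

Under \eqref{EQ:ia3}, an injected spurious mode always has high energy, whatever values are assigned to the new faces.

\begin{lemma}\label{LEM:unstable}
 Let $\ell\ge2$ and assume \eqref{EQ:ia3}. Every mode $z=z_\edge\in M_{\ell-1}$ satisfies
 \[
  a_\ell(I_\ell z,I_\ell z)\gtrsim h_\ell^{-2}\|z\|_{\ell-1}^2\gtrsim\eps_{\ell-1}^{-1}a_{\ell-1}(z,z).
 \]
\end{lemma}
\begin{proof}
 The second inequality is Theorem~\ref{TH:modes}. For the first, we apply \eqref{EQ:a_test} on one fine cell, with a test field whose normal component vanishes on the only new face of that cell.

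 \emph{A polynomial in one variable.} Taking $\varphi(s)=s\psi(s)$ in \eqref{EQ:r} shows that $r\neq0$ is orthogonal to $\poly_{k-1}(0,1)$ for the weight $s(1-s)$. So $r$ has $k$ simple zeros, and they are symmetric about $1/2$. At most $\lfloor k/2\rfloor\le k-1$ of them lie in $(1/2,1)$. Let $\chi(s)=(s-\frac12)\prod_\zeta(s-\zeta)$, where $\zeta$ runs through the zeros in $(1/2,1)$. Then $r\chi$ does not change sign on that interval, and hence
 \begin{equation}\label{EQ:chi}
  \chi\in\poly_k(0,1),\qquad\chi(\tfrac12)=0,\qquad\int_{1/2}^1r(s)\chi(s)(1-s)\,\mathrm ds\ne0 .
 \end{equation}

 \emph{The cell.} We use the notation of Section~\ref{SEC:modes} on level $\ell-1$. Let $x_0$ be the apex of $F_1$, and let $s$ be its barycentric coordinate in $T_1$. Then $s=s_1$ on $F_1$, $s=0$ on $F_2$, and $\nabla s=-|\nabla s|\nu_2$. The corner $T'=T_1\cap\{s\ge1/2\}$ is a cell of $\mesh_\ell$. One of its faces lies in the plane $\{s=1/2\}$, and one is $F_1\cap T'$. The other two lie in faces of $T_1$ that do not contain $\edge$, so $I_\ell z=0$ on them by \eqref{EQ:ia3}.

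 \emph{The test field.} If $\theta\ge0$, let $y=\tang\times\nu_2$ and
 \[
  H=\chi(s)(y\otimes\nu_2+\nu_2\otimes y)+|\nabla s|\,\chi'(s)\,\big(y\cdot(x-x_0)\big)\,y\otimes y .
 \]
 The two summands have divergence $-|\nabla s|\chi'(s)y$ and $|\nabla s|\chi'(s)y$, respectively. Moreover, $H\nu_2=\chi(s)y$. So $\Lambda(H)=\beta\chi(s)$ with $\beta=\nu_1\cdot y$. Here $|\beta|$ is the sine of the dihedral angle of $T_1$ at $\edge$, and thus $|\beta|\gtrsim1$.

 If $\theta<0$, let $\psi=\chi(s)\,\tang\cdot(x-x_0)$ and $Hv=\nabla\psi\times v$. Then $\Div H=-\nabla\times\nabla\psi=0$. Since $\psi$ vanishes on $\{s=1/2\}$, its gradient is parallel to $\nu_2$ there. Since $\tang\cdot\nabla s=0$, we have $\Lambda(H)=\tang\cdot\nabla\psi=\beta\chi(s)$ with $\beta=1$.

 In both cases, $H\in\poly_k(T';\bX)$ is divergence free, $H\nu_2=0$ on $\{s=1/2\}$, and $|H|\lesssim1$ on $T'$. Only $F_1\cap T'$ contributes to the boundary integral, so \eqref{EQ:chi} gives
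 \[
  |\lla I_\ell z,H\nu\rra_{\partial T'}|=2|\beta|\,\Big|\int_{1/2}^1r(s)\chi(s)(1-s)\,\mathrm ds\Big|\gtrsim1 .
 \]
 Now \eqref{EQ:a_test} and $\|H\|_{T'}\lesssim h_\ell^{3/2}$ imply $\|I_\ell z\|_{a_\ell}^2\gtrsim h_\ell^{-3}$. This is the claim, because $\|z\|_{\ell-1}^2\simeq h_\ell^{-1}$ by \eqref{EQ:mode}.
\end{proof}

\section{Multigrid method and main results}\label{SEC:main}

Adjoints with respect to the products $\langle\cdot,\cdot\rangle_\ell$ are marked by $\dagger$, and inequalities between self-adjoint operators are meant for their quadratic forms. For the smoother $R_\ell\colon M_\ell\to M_\ell$, we use the conditions
\begin{gather}
 R_\ell=R_\ell^\dagger\ \text{ and the spectrum of }R_\ell A_\ell\text{ lies in }(0,1],\tag{S1}\label{EQ:s1}\\
 \langle R_\ell g,g\rangle_\ell\simeq h_\ell^2\|g\|_\ell^2\qquad\forall g\in M_\ell .\tag{S2}\label{EQ:s2}
\end{gather}

The usual point and face smoothers satisfy both. To see this, split $A_\ell=D+U+U^\dagger$ into its block diagonal and triangular parts. The blocks are either the faces or the single functions of a uniformly $L^2$-stable basis on each face. By \eqref{EQ:a_face}, $D\simeq h_\ell^{-2}\Id$, and by sparsity $\|U\|\lesssim h_\ell^{-2}$. So damped Jacobi, $R_\ell=\omega D^{-1}$, satisfies \eqref{EQ:s1} and \eqref{EQ:s2} for a small fixed $\omega$. For symmetric Gauss--Seidel in any ordering, $R_\ell^{-1}=A_\ell+U^\dagger D^{-1}U$. Hence $A_\ell\le R_\ell^{-1}\lesssim h_\ell^{-2}\Id$, and Young's inequality applied to $D=A_\ell-U-U^\dagger$ gives $D\le4R_\ell^{-1}$.

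Let $K_\ell=\Id-R_\ell A_\ell$. The multigrid operator with $m\ge1$ pre- and post-smoothing steps is given by $B_0=A_0^{-1}$ and
\begin{equation}\label{EQ:cycle}
 B_\ell=(\Id-K_\ell^{2m})A_\ell^{-1}+\Phi_\ell^\dagger\tilde B_{\ell-1}\Phi_\ell,\qquad
 \Phi_\ell=(K_\ell^mI_\ell)^\dagger .
\end{equation}
The coarse solver $\tilde B_{\ell-1}$ is
\begin{itemize}
 \item $B_{\ell-1}$ for the V-cycle,
 \item $2B_{\ell-1}-B_{\ell-1}A_{\ell-1}B_{\ell-1}$ for the W-cycle,
 \item $A_{\ell-1}^{-1}$ for the two-grid method.
\end{itemize}
The error propagation operator
\[
 E_\ell=\Id-B_\ell A_\ell=K_\ell^m(\Id-I_\ell\tilde B_{\ell-1}I_\ell^\dagger A_\ell)K_\ell^m
\]
is self-adjoint with respect to $a_\ell$. Therefore $\|E_\ell\|_{a_\ell}$ is its spectral radius, and our lower bounds hold in every operator norm.

Let $j$ be the smallest integer with $8^{j-1}\ge6(k+1)(k+2)$. For instance, $j=3$ if $k=1$.

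\begin{theorem}\label{TH:lower}
 Assume \eqref{EQ:ia1}, \eqref{EQ:s1}, and \eqref{EQ:s2}, and let $\ell\ge j$.
 \begin{enumerate}
  \item[(a)] For the V-cycle and the W-cycle, at least $\frac12\#\mesh_{\ell-1}$ eigenvalues of $E_\ell$, counted with multiplicity, are greater than or equal to $1-Cm\eps_\ell$. In particular,
  \[
   \|E_\ell\|_{a_\ell}\ge1-Cm\,(1-|\theta|+\tau_\ell h_\ell).
  \]
  \item[(b)] If the two-grid methods satisfy $\|E_i\|_{a_i}\le\delta<1$ for all $\ell-j<i\le\ell$, then $m\eps_\ell\gtrsim(1-\delta)^j$.
 \end{enumerate}
\end{theorem}

By (a) and Bernoulli's inequality, $n$ cycles can halve every initial error only if $nm\gtrsim\eps_\ell^{-1}$. For $\theta=\pm1$ and fixed $\tau_\ell$, this amounts to $\gtrsim h_\ell^{-1}$ sweeps over $N\simeq h_\ell^{-3}$ unknowns, that is, to $\gtrsim N^{4/3}$ operations. The next theorem shows that the bound on $m$ is attained.

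\begin{theorem}\label{TH:upper}
 Assume \eqref{EQ:ia1}, \eqref{EQ:ia2}, \eqref{EQ:s1}, \eqref{EQ:s2}, and \eqref{EQ:reg}. Let $\eps=\min_{i\le\ell}\eps_i$. There is a constant $C_*$ such that the V-cycle satisfies
 \[
  \|E_\ell\|_{a_\ell}\le\frac{C_*}{m\eps-C_*}\qquad\text{whenever }m\eps>2C_* .
 \]
\end{theorem}

Suppose in addition that $\ell\ge j$ and that $\tau_ih_i$ does not increase with $i$, so that $\eps=\eps_\ell$. Then the smallest $m$ with $\|E_\ell\|_{a_\ell}\le1/2$ is comparable to $\eps_\ell^{-1}$, which is \eqref{EQ:law}. So the uniform convergence of \cite{LWKR23} persists for every fixed $|\theta|<1$. For $\theta=\pm1$, it persists if and only if $\tau_\ell\simeq h_\ell^{-1}$, and this choice reduces the accuracy.

\begin{corollary}\label{COR:tradeoff}
 Let $\theta=\pm1$, and let the assumptions of Theorems~\ref{TH:accuracy} and~\ref{TH:lower} hold. If the V-cycle or the W-cycle satisfies $\|E_\ell\|_{a_\ell}\le\delta<1$, then
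 \[
  \|L-L_\ell^n\|_0+\|p-p_\ell^n\|_0\ge c\,\frac{1-\delta}m\,h_\ell^k|L|_{k,\Omega}-h_\ell^{k+1}\big(|L|_{k+1,\Omega}+|p|_{k+1,\Omega}\big).
 \]
\end{corollary}
\begin{proof}
 Theorem~\ref{TH:lower}(a) gives $\tau_\ell h_\ell\gtrsim(1-\delta)/m$. Insert this into Theorem~\ref{TH:accuracy}.
\end{proof}

Since the spurious modes are local, it is natural to try patch smoothers. The patch space of an edge or a vertex consists of the functions in $M_\ell$ that are supported on the faces containing it. The additive patch smoother is $R_\ell=\omega\sum_\alpha\pi_\alpha A_\ell^{-1}$. Here $\alpha$ runs through all edges or all vertices, and $\pi_\alpha$ is the $a_\ell$-orthogonal projection onto the patch space. The overlap is bounded, so a small fixed $\omega$ puts the spectrum of $R_\ell A_\ell$ into $(0,\bar\omega]$ with some $\bar\omega<1$ on all levels.

\begin{theorem}\label{TH:diverge}
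 Let $\ell\ge2$. Assume \eqref{EQ:ia3}, \eqref{EQ:s1}, and that the spectrum of $R_\ell A_\ell$ lies in $(0,\bar\omega]$ with $\bar\omega<1$. For the V-cycle with additive patch smoothers, $E_\ell$ has an eigenvalue that is at most
 \[
  1-c\,\omega\,(1-\bar\omega)^{2m}\,\eps_{\ell-1}^{-1}.
 \]
 For the two-grid method with any smoother that meets these assumptions, the same holds without the factor $\omega$. Thus, if $\theta=\pm1$, $\tau_\ell h_\ell\to0$, and $m$, $\omega$, $\bar\omega$ are fixed, both methods diverge on all sufficiently fine levels.
\end{theorem}

\section{Convergence analysis}\label{SEC:analysis}

For $x\in[0,1]$, we have $x\le1-(1-x)^{2m}\le2mx$. Under \eqref{EQ:s1}, this implies
\begin{equation}\label{EQ:Rbar}
 R_\ell\le(\Id-K_\ell^{2m})A_\ell^{-1}\le2mR_\ell .
\end{equation}

\subsection{Proof of Theorem~\ref{TH:lower}}

We count dimensions, as in the theory of optimal coarse spaces \cite{XZ17}. The space $M_{\ell-1}$ may be larger than $Z_\ell$, so one coarsening step is not enough. We descend $j$ levels and use \eqref{EQ:ia1} to control the levels in between.

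Let $Y\subset M_\ell$ be spanned by eigenvectors for the $\#\mesh_{\ell-1}$ smallest eigenvalues of $A_\ell$. By Theorem~\ref{TH:modes},
\begin{equation}\label{EQ:small_residual}
 h_\ell^2\|A_\ell y\|_\ell^2\lesssim\eps_\ell\,a_\ell(y,y)\qquad\forall y\in Y .
\end{equation}
For $y\in Y$, define the residuals $g_\ell=A_\ell y$ and $g_{i-1}=\Phi_ig_i$. Let $Y_0$ be the kernel of the linear map $y\mapsto g_{\ell-j}$. A mesh has at most twice as many interior faces as cells, so
\[
 \dim M_{\ell-j}\le3(k+1)(k+2)\,8^{1-j}\,\#\mesh_{\ell-1}\le\tfrac12\#\mesh_{\ell-1}.
\]
Hence $\dim Y_0\ge\frac12\#\mesh_{\ell-1}$.

The operator $K_i^\dagger=\Id-A_iR_i$ is self-adjoint for the product $\langle R_i\cdot,\cdot\rangle_i$, and its spectrum lies in $[0,1)$. Its powers are therefore contractions in the corresponding norm. By \eqref{EQ:s2}, $\|(K_i^\dagger)^mg\|_i\lesssim\|g\|_i$ uniformly in $m$. With \eqref{EQ:ia1}, we get $\|g_{i-1}\|_{i-1}\lesssim\|g_i\|_i$. Since $j$ depends only on $k$, \eqref{EQ:s2} and \eqref{EQ:small_residual} give
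\begin{equation}\label{EQ:sum}
 \sum_{i=\ell-j+1}^\ell\langle R_ig_i,g_i\rangle_i\lesssim h_\ell^2\|g_\ell\|_\ell^2\lesssim\eps_\ell\,a_\ell(y,y).
\end{equation}

For (a), note that $\tilde B_{i-1}\le\kappa B_{i-1}$, with $\kappa=1$ for the V-cycle and $\kappa=2$ for the W-cycle. By \eqref{EQ:cycle} and \eqref{EQ:Rbar},
\[
 \langle B_ig_i,g_i\rangle_i\le2m\langle R_ig_i,g_i\rangle_i+\kappa\langle B_{i-1}g_{i-1},g_{i-1}\rangle_{i-1}.
\]
We apply this $j$ times. For $y\in Y_0$ the last term vanishes, and \eqref{EQ:sum} yields
\[
 a_\ell((\Id-E_\ell)y,y)=\langle B_\ell g_\ell,g_\ell\rangle_\ell\le Cm\eps_\ell\,a_\ell(y,y).
\]
The min--max principle proves (a).

For (b), the hypothesis implies $(1-\delta)A_i^{-1}\le B_i$. Therefore
\[
 (1-\delta)\langle A_i^{-1}g_i,g_i\rangle_i\le2m\langle R_ig_i,g_i\rangle_i+\langle A_{i-1}^{-1}g_{i-1},g_{i-1}\rangle_{i-1}.
\]
Applying this $j$ times to some $y\in Y_0\setminus\{0\}$ and using \eqref{EQ:sum}, we obtain $(1-\delta)^ja_\ell(y,y)\lesssim m\eps_\ell\,a_\ell(y,y)$. \qed

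\subsection{Proof of Theorem~\ref{TH:upper}}

Let $P_{i-1}=A_{i-1}^{-1}I_i^\dagger A_i$. We first prove the regularity approximation property, which is (A1) in \cite{LWKR23}. As in \cite{Bre99,LRK22b}, the two levels are compared through a common conforming space.

\begin{lemma}\label{LEM:a1}
 Assume \eqref{EQ:ia1}, \eqref{EQ:ia2}, and \eqref{EQ:reg}. For $1\le i\le\ell$ and $y\in M_i$, we have
 \[
  |a_i(y,y)-a_{i-1}(P_{i-1}y,P_{i-1}y)|\lesssim\eps^{-1}h_i^2\|A_iy\|_i^2 .
 \]
\end{lemma}
\begin{proof}
 Set $y_i=y$ and $y_{i-1}=P_{i-1}y$. For $q\in\{i-1,i\}$, let $g_q=A_qy_q$, so that $g_{i-1}=I_i^\dagger g_i$. Let $\lambda_q$ be the component of $y_q$ that is $a_q$-orthogonal to $\gamma_q\lin_{i-1}$. By Lemma~\ref{LEM:linear},
 \[
  \|y_q\|_{a_q}^2=\sup_{w\in\lin_{i-1}}\big(2\langle g_q,\gamma_qw\rangle_q-(\cD\nabla w,\nabla w)\big)+\|\lambda_q\|_{a_q}^2 .
 \]
 By \eqref{EQ:ia2}, the supremum is the same for both values of $q$. For the other term, \eqref{EQ:nitsche} gives
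 \[
  \|\lambda_q\|_{a_q}^2=\langle g_q,\lambda_q\rangle_q\lesssim h_i\eps^{-1/2}\|g_q\|_q\|\lambda_q\|_{a_q}.
 \]
 So $\|\lambda_q\|_{a_q}^2\lesssim\eps^{-1}h_i^2\|g_q\|_q^2$. Finally, $\|g_{i-1}\|_{i-1}\lesssim\|g_i\|_i$ by \eqref{EQ:ia1}.
\end{proof}

The rest is the induction of Duan, Gao, Tan, and Zhang \cite{DGTZ07}. We include it to show that no energy bound for $I_i$ enters, since Lemma~\ref{LEM:unstable} can rule out a uniform one.

For $\lambda\in M_i$, let $y=K_i^m\lambda$ and $d=\|y\|_{a_i}^2-\|P_{i-1}y\|_{a_{i-1}}^2$. By Lemma~\ref{LEM:a1} and \eqref{EQ:s2}, there is a constant $C_*$ with
\[
 |d|\le\frac{2C_*}\eps\,a_i((\Id-K_i)y,y)\le\eta\big(\|\lambda\|_{a_i}^2-\|y\|_{a_i}^2\big),\qquad\eta=\frac{C_*}{m\eps}.
\]
The second inequality uses $2m(1-x)x^{2m}\le1-x^{2m}$ on $[0,1]$.

Let $\eta<1/2$ and $\delta=\eta/(1-\eta)$, so that $(1+\delta)\eta=\delta$. We have $E_0=0$. If $\|E_{i-1}\|_{a_{i-1}}\le\delta$, then
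\begin{align*}
 |a_i(E_i\lambda,\lambda)|&=|d+a_{i-1}(E_{i-1}P_{i-1}y,P_{i-1}y)|\\
 &\le(1+\delta)|d|+\delta\|y\|_{a_i}^2\le\delta\|\lambda\|_{a_i}^2 .
\end{align*}
By induction, $\|E_\ell\|_{a_\ell}\le\delta=C_*/(m\eps-C_*)$. \qed

\subsection{Proof of Theorem~\ref{TH:diverge}}

Take a mode $z=z_\edge\in M_{\ell-1}$. We claim that
\begin{equation}\label{EQ:coarse_sees}
 \langle\tilde B_{\ell-1}g,g\rangle_{\ell-1}\ge\omega\,\frac{\langle g,z\rangle_{\ell-1}^2}{a_{\ell-1}(z,z)}\qquad\forall g\in M_{\ell-1}.
\end{equation}
For the two-grid method, this holds with $\omega=1$ by the Cauchy--Schwarz inequality. For the V-cycle, all $B_i$ are positive definite by induction, so \eqref{EQ:cycle} and \eqref{EQ:Rbar} give $B_{\ell-1}\ge R_{\ell-1}$. The number $\langle\pi_\alpha A_{\ell-1}^{-1}g,g\rangle_{\ell-1}$ is the maximum of $\langle g,\mu\rangle_{\ell-1}^2/a_{\ell-1}(\mu,\mu)$ over the patch space of $\alpha$. The patch spaces of $\edge$ and of its endpoints contain $z$, which proves \eqref{EQ:coarse_sees}.

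Let $y=K_\ell^mI_\ell z=\Phi_\ell^\dagger z$. Then $\langle\Phi_\ell A_\ell y,z\rangle_{\ell-1}=\|y\|_{a_\ell}^2$. The spectrum of $K_\ell$ lies in $[1-\bar\omega,1)$, so $\|y\|_{a_\ell}\ge(1-\bar\omega)^m\|I_\ell z\|_{a_\ell}$. From \eqref{EQ:cycle}, \eqref{EQ:coarse_sees}, and Lemma~\ref{LEM:unstable}, we obtain
\[
 \frac{a_\ell(B_\ell A_\ell y,y)}{a_\ell(y,y)}\ge\omega\,\frac{\|y\|_{a_\ell}^2}{\|z\|_{a_{\ell-1}}^2}\gtrsim\omega\,(1-\bar\omega)^{2m}\,\eps_{\ell-1}^{-1}.
\]
This bounds the largest eigenvalue of $B_\ell A_\ell=\Id-E_\ell$ from below. \qed

\section{Conclusions}

On red-refined tetrahedral meshes, the three standard HDG formulations of the Stokes equation behave differently under homogeneous multigrid. With point or face smoothers and the assumptions of \cite{LWKR23}, uniform convergence extends from the gradient formulation to every fixed $|\theta|<1$. For the stress and vorticity formulations, it holds only with a stabilization that limits the error in $(L,p)$ to order $k$, and no $L^2$-stable injection changes this.

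Our lower bounds concern the stationary iteration and the spectrum of the preconditioned operator. They do not by themselves bound the number of conjugate gradient steps. Theorem~\ref{TH:diverge} does not cover undamped multiplicative patch smoothers, or patch smoothers combined with an injection that alters the values on coarse faces. We leave open whether one of these converges uniformly with bounded stabilization.

\end{document}
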